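# Forbidden induced subgraphs are universal for approximate lifted inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for lifted inference encode computations by means of quantifiers, equality, numerical weights and auxiliary relation symbols. Known reductions remove one of these resources by spending more of the others. We show that all four can be removed together. For every weighted first-order knowledge base, every query with evidence, and every $\epsilon>0$, there are an integer $q$ and a finite set of forbidden induced subgraphs such that almost all admissible graphs on $t^q$ vertices have an edge density within $\epsilon$ of the query probability at domain size $t$. The graph class is defined by a universal sentence without equality. Thus all approximate lifted inference reduces to estimating one edge probability in a uniformly random graph from such a class. If NETIME $\neq$ ETIME, this cannot be done in polynomial time for any error below $1/2$, and the relational signatures that guarantee lifted inference are exactly the monadic ones, even when only hard, quantifier-free, equality-free constraints are allowed. Unconditionally, the typical edge density of a finitely defined hereditary graph class can oscillate between almost 0 and almost 1, and its eventual behavior is undecidable.

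## 1 Introduction

A probabilistic-logic model specifies, by a fixed set of formulas, a distribution over relational structures for each domain size $n$. Inference is called *domain lifted* if it takes time polynomial in $n$ (Van den Broeck 2011). A central aim of research on lifted inference is to find syntactic restrictions on a model that guarantee this.

Jaeger (2015) showed that, unless NETIME = ETIME, it is not enough to exclude quantifiers, function symbols and equality, even if approximate answers are accepted. The proof replaces existential quantifiers and equality by new relation symbols, and uses weights that grow with $n$ to reward the intended interpretations of these symbols. The paper closes by pointing to two further restrictions that might yield tractable classes: on the number of variables, and on the signature.

The first restriction is now well understood. Two variables are tractable (Van den Broeck et al. 2014), also with counting quantifiers (Kuželka 2021), whereas Beame et al. (2015) constructed a three-variable sentence with a $\#\mathrm P_1$-complete model counting problem. They also remove existential quantifiers, by negative weights, and equality, by interpolation over weights. Both steps enlarge the signature, and both require exact arithmetic.

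These results leave open whether the hardness survives when no resource is left to trade. Consider a single symmetric, irreflexive binary relation, and only hard constraints without quantifiers or equality. Such a model is the uniform distribution on the graphs that avoid finitely many induced subgraphs. The constraints cannot demand that anything exists, since they are preserved when vertices are deleted. There are no weights with which to reward a well-formed computation, and no predicates with which to tell its components apart. Moreover, hereditary graph classes obey strong general structure theorems (Alon et al. 2011), and their random members converge whenever a unique graph limit maximizes the entropy (Hatami et al. 2018).

In this paper we show that approximate inference for these models is nevertheless as hard as for arbitrary weighted first-order knowledge bases. The reduction is unconditional. It follows from a theorem about graphs: up to a polynomial change of scale and an arbitrarily small error, the edge density of almost all graphs in a finitely defined hereditary class can be made to follow any ratio of unary counting functions.

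The idea of rewarding a structure that cannot be enforced is taken from Jaeger (2015). Here the reward has to come from the number of graphs alone. Computations have previously been embedded in exact counts of pattern-avoiding permutations modulo 2 (Garrabrant and Pak 2016), in graph limits determined by finitely many density equations (Cooper et al. 2018), and in extremal hypergraphs (Li and Liu 2026). Our use of geometrically shrinking parts resembles the constructions for graph limits. None of these results, however, concerns the typical member of a graph class, where the intended structures must outnumber all defective ones.

Section 2 defines the models, and Section 3 the counting problems to be simulated. Section 4 contains the main results. Section 5 discusses consequences for approximate counting and convergence. Four proofs are deferred to the appendix.

## 2 Knowledge Bases and Graph Classes

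We use the framework of Jaeger (2015). A *knowledge base* $KB$ is a finite list of first-order formulas $\phi_i(\mathbf v_i)$ with rational weights $w_i\ge0$. An interpretation on $[n]=\{1,\dots,n\}$ has weight $\prod_i w_i^{\#_i}$, where $\#_i$ is the number of tuples satisfying $\phi_i$, and $0^0=1$. Normalizing gives the distribution $P_{KB,n}$. A formula of weight 0 is thus a hard constraint: no tuple may satisfy it.

The inference problem for fixed $KB$, query $\chi$ and evidence $\eta$ is to compute $P_{KB,n}(\chi\mid\eta)$ from $n$. An *$\epsilon$-approximation* has additive error at most $\epsilon$. The fragment 0-RFOL$^{\neq}$ consists of the relational formulas without quantifiers and equality.

**Definition 2.1.** A *graph knowledge base* is a knowledge base in 0-RFOL$^{\neq}$ over one binary symbol $E$, in which all weights are 0, and which contains the formulas $E(x,x)$ and $E(x,y)\wedge\neg E(y,x)$.

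Such a knowledge base defines the uniform distribution on a set of labelled simple graphs. By symmetry, $P_{KB,n}(E(1,2))$ is the expected *edge density*, the number of edges divided by $\binom n2$.

A graph is *$\mathcal F$-free* if it has no induced subgraph isomorphic to a member of $\mathcal F$. Two vertices are *twins* if they have the same open neighborhood. If $F$ has no twins, then every map from $F$ to a graph that preserves adjacency and non-adjacency is injective. Induced copies of $F$ can then be described without equality. Hence, for a finite set $\mathcal F$ of twin-free graphs, the $\mathcal F$-free graphs are the models of a graph knowledge base.

## 3 Spectra and Counting

The class $\#\mathrm P_1$ consists of the functions of $t$ that count the accepting runs of a nondeterministic polynomial-time machine on input $1^t$ (Valiant 1979).

**Definition 3.1.** A *counting ratio* is a sequence $R_t=A(t)/(A(t)+B(t))$ with $A,B\in\#\mathrm P_1$ and $A(t)+B(t)>0$.

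**Example 3.2.** If $P_{KB,t}(\chi\mid\eta)$ is defined for all $t$, it is a counting ratio. Write $w_i=a_i/b_i$ with integers $a_i\ge0$, $b_i>0$. A machine guesses an interpretation on $[t]$. It then branches $a_i$ ways for each tuple satisfying $\phi_i$, and $b_i$ ways for each other tuple. Accepting when $\chi\wedge\eta$ holds gives $A$, and accepting when $\neg\chi\wedge\eta$ holds gives $B$.

The *spectrum* of a sentence is the set of sizes of its finite models. A set of integers is in ETIME (NETIME) if its unary encoding is in P (NP).

**Theorem 3.3** (Jones and Selman 1972). *A set of positive integers is in NETIME if and only if it is the spectrum of a first-order sentence.*

**Example 3.4.** Let $A(t)$ be $2^t$ times the number of models of a sentence $\phi$ on $[t]$, and let $B(t)=1$. Then $R_t\ge1-2^{-t}$ on the spectrum of $\phi$, and $R_t=0$ elsewhere.

## 4 Complexity Results

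Our main result is the following.

**Theorem 4.1.** *Let $(R_t)$ be a counting ratio and $\epsilon>0$. There are an integer $q$, a constant $\delta>0$ and a finite set $\mathcal F$ of twin-free graphs with the following property. Put $\tau=n^{1/q}$, and let $\mathcal R_n$ be the closed interval with endpoints $R_{\lfloor\tau\rfloor}$ and $R_{\lceil\tau\rceil}$. There are $\mathcal F$-free graphs on $[n]$ for every $n$, and for large $n$ all but a fraction $e^{-\delta\tau}$ of them have an edge density within $\epsilon$ of $\mathcal R_n$.*

We first prove a version of the theorem for ordered, colored structures. We then eliminate the orders, and finally the colors. Throughout, $L\ge\max(7,6/\epsilon)$ is an integer with $L+1$ a power of two. The numbers $j\in\{0,\dots,L\}$ are called *phases*. A typical structure of phase $j$ will give a graph of density about $j/L$.

### 4.1 Base Result: Merge Structures

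Fix a finite set $\mathcal C$ of colors, each declared *left* or *right*. Fix also a set of *merged pairs*, each consisting of a left and a right color.

A *merge structure* $\sigma$ consists of a finite linear order for each color, and a *merge* for each merged pair. A merge is a linear order on the union of the two colors that extends both of their orders. No consistency between different merges is required. Merge structures are taken up to isomorphism, and $|\sigma|$ is the number of elements.

For elements whose colors form a merged pair, $x\prec y$ means that $x$ precedes $y$ in that merge. A *local axiom* is a universal, equality-free sentence in $\prec$ and the color predicates. It cannot refer to the order within a color.

Merges will be our source of rewards. An order with $m$ elements can be merged with $k$ new elements in $\binom{m+k}{k}$ ways. Even if each new element costs a small factor $u$, the total $\sum_k\binom{m+k}ku^k=(1-u)^{-m-1}$ is exponentially larger than the term for $k=0$. Iterating this effect will make a large tree appear in almost every model.

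**The tree.** The *nodes* are the triples $(h,a,b)$ with $0\le a,b<2^h$, ordered lexicographically by $(h,b,a)$. The nodes of depth $h$ form *level* $h$, a square grid. The parent of $v=(h+1,a,b)$ is $v^-=(h,\lfloor a/2\rfloor,\lfloor b/2\rfloor)$.

The *kind* of a non-root node is $(h\bmod3,\,a\bmod2,\,b\bmod2)$, and the root has a kind of its own. A non-root kind $\beta$ *follows* a kind $\alpha$ if its depth is one greater modulo 3. A node has one child of each of the four kinds that follow its own. On each non-root kind, the parent map is strictly increasing.

With $e=2^h-1$, we define six strictly increasing partial maps, called *links*:

$$
\begin{array}{ll}
\mathit{right}:(h,a,b)\mapsto(h,a+1,b), & \mathit{side}:(h,e,b)\mapsto(h,0,b),\\
\mathit{up}:(h,a,b)\mapsto(h,a,b+1), & \mathit{cap}:(h,a,e)\mapsto(h,a,0),\\
\mathit{wrap}:(h,e,b)\mapsto(h,0,b+1),\quad & \mathit{jump}:(h,e,e)\mapsto(h+1,0,0).
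\end{array}
$$

The union of *right*, *wrap* and *jump* is the successor function of the node order.

For a link $\lambda$, let $\lambda_1(v)=\lambda(v')$, where $v'$ is the least node $\ge v$ in the domain of $\lambda$. Let $\lambda_2(v)$ be the successor of $\lambda_1(v)$ if $v$ is in the domain, and $\lambda_1(v)$ otherwise. Both maps are nondecreasing, and $\lambda(v)=w$ if and only if $\lambda_1(v)\le w<\lambda_2(v)$.

**Tiles.** A *tile system* has a finite set of tiles. Each tile has a phase, and is marked or unmarked. The system specifies horizontal and vertical compatibility relations, under which compatible tiles have equal phases. It specifies the tiles allowed on each of the four borders. Finally, it has finitely many *prescriptions*, which restrict the tiles in the first cells of the bottom row.

We put
$$G_h^j(s)=\sum s^{\text{number of marked cells}},$$
summed over the valid tilings of phase $j$ of the $2^h\times2^h$ square. Lemma 4.4 will provide a tile system and a number $h_0$ with $G_h^j\ne0$ for all $j$ and all $h\ge h_0$. We pad the tile set with unusable tiles so that its size is a power of two.

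**Colors.** There is a *tree color* $(\alpha,i)$ for each kind $\alpha$ and each index $i\in\mathbb Z_{2K}$. It is left if $i$ is even, and right otherwise. We reserve pairwise disjoint index pairs $(i,i')$. Each consists of an even and an odd index that are not consecutive and lie outside $\{0,\dots,5\}$. We reserve:

- one pair for each of the maps $\lambda_1,\lambda_2$ of each link;
- enough *bit pairs* to encode a phase and a tile in binary;
- one *probe pair*.

The number $K$ is chosen large enough for this. The bit pairs and the probe pair are the *data pairs*. For each data pair $(i,i')$ and each kind $\alpha$, the colors $(\alpha,i)$ and $(\alpha,i')$ are merged. The other merged pairs of tree colors are those occurring in rules 1–3 below.

A *placement* of a set of elements assigns to each element $x$ of a tree color a node $\nu(x)$ of the matching kind, subject to these rules.

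1. If $x,y$ have colors $(\alpha,i),(\alpha,i+1)$, then $x\prec y$ iff $\nu(x)\le\nu(y)$.
2. Let $x,y$ have colors $(\alpha,i),(\beta,i')$, where $\beta$ follows $\alpha$, $0\le i\le5$, and $i,i'$ have opposite parity. Then $x\prec y$ if $\nu(x)<\nu(y)^-$, and $y\prec x$ if $\nu(x)>\nu(y)^-$. In case of equality, $x\prec y$ for $i\in\{2,3\}$, $y\prec x$ for $i\in\{4,5\}$, and there is no condition for $i\in\{0,1\}$.
3. If $x,y$ have colors $(\alpha,i),(\beta,i')$, where $\alpha,\beta$ are arbitrary and $(i,i')$ is reserved for $\lambda_k$, then $x\prec y$ iff $\lambda_k(\nu(x))\le\nu(y)$.

In addition there are two *source* colors, $S_0$ (left) and $S_1$ (right), and $D$ *filler* colors on each side. Each source is merged with the other source, and with the fillers and root-kind colors of the opposite side. No axiom will restrict these merges.

**Axioms.** A *block* of kind $\alpha$ is a tuple $\mathbf x=(x_i)_{i\in\mathbb Z_{2K}}$, with $x_i$ of color $(\alpha,i)$, such that $x_i\prec x_{i+1}$ for all $i$. Under a placement, this says that all $x_i$ lie on one node.

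An element $y$ whose kind follows $\alpha$ is a *child* of $\mathbf x$ if $x_i\prec y\prec x_{i+2}$, where $i\in\{2,3\}$ is on the side opposite to $y$. Under a placement, this says that $\nu(y)^-=\nu(\mathbf x)$. In the same way, rule 3 gives a quantifier-free formula $\lambda(\mathbf x,\mathbf y)$ for each link. The truth values of $x_i\prec x_{i'}$ on the bit pairs define the *phase* and the *tile* of a block.

Elements of one kind are *fellows* if this is the root kind, or if they are all children of one block. Let $\mathcal M_j$ be the class of merge structures satisfying the following.

- **(M1)** Every set of at most $100K$ elements has a placement.
- **(M2)** Let $x,y$ have the two colors of a data pair, in either order, and let $x$ be a child of a block $\mathbf p$. Let $i\in\{2,3\}$ be on the side opposite to $y$. Then $y\prec p_i$ implies $y\prec x$, and $p_{i+2}\prec y$ implies $x\prec y$.
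- **(M3)** Let $x,x',y,y'$ be fellows, where $x,x'$ have index $i$ and $y,y'$ have index $i'$. If $(i,i')$ is a bit pair, then $x\prec y\leftrightarrow x'\prec y'$. If it is the probe pair, then $x\prec y\leftrightarrow x\prec y'$.
- **(M4)** If the tile of a block $\mathbf x$ is unmarked, then $x_i\prec x_{i'}$ for the probe pair.
- **(M5)** Blocks of the root kind have phase $j$. Blocks joined by *right*, *wrap* or *jump* have equal phases.
- **(M6)** Let $\mathbf x$ be a block that has a chain of $h_0$ ancestor blocks.
  - If $\mathit{right}(\mathbf x,\mathbf y)$ or $\mathit{up}(\mathbf x,\mathbf y)$, the two tiles are compatible in that direction.
  - If $\mathit{side}(\mathbf x,\mathbf y)$ or $\mathit{cap}(\mathbf x,\mathbf y)$, the two tiles are allowed on the respective borders.
  - If $\mathbf x$ is obtained from some block by one *jump* followed by $k$ steps *right*, its tile obeys the prescription for cell $k$, if there is one.
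  - If $\mathit{jump}(\mathbf x,\mathbf y)$, the phase of the tile of $\mathbf x$ equals the phase of the block $\mathbf y$.

All of these are local axioms. For (M1), note that the existence of a placement for a tuple depends only on its colors and on $\prec$, and is not affected by repeating entries.

**Parts.** A model need not have a global placement. We therefore identify the portion of it that is anchored at the root.

The root is *reached*, and its *part* with index $i$ consists of all elements of root kind and index $i$. A reached node is *full* if its $2K$ parts are nonempty. A *transversal* of a full node is a tuple with one element from each part. If $v$ is full, we choose a transversal $\mathbf x$ and declare every child $w$ of $v$ reached. The part $(w,i)$ consists of the children of $\mathbf x$ that have index $i$ and the kind of $w$. Parts of unreached nodes are empty. Each source and each filler also counts as one part.

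Parts of index 0 or 1 are *carriers*. Every part $Q$ other than a source has a *host* $Q^-$ on the opposite side. The host is a source if $Q$ is a filler or a part of the root, and it is a carrier of the parent node otherwise. Let $I$ be the largest initial segment of the node order that consists of full nodes.

**Lemma 4.2.** *The following hold in every $\sigma\in\mathcal M_j$.*

1. *Transversals are blocks. The parts do not depend on the chosen transversals, and they are pairwise disjoint intervals of their colors. A block that meets a part of $v$ is a transversal of $v$. A block with a child in a part of $v$ is a transversal of $v^-$.*
2. *Suppose that, in some merge, $y$ lies between two elements of a part $Q$ of a node $v$. Then one of the following holds: $y$ belongs to $Q$, to $Q^-$, or to a part hosted by $Q$; $y$ belongs to the part of $v$ that forms a data pair with $Q$; or $Q$ is a carrier and $v$ is not full.*
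3. *A link between full nodes also holds between their transversals. Conversely, let $\mathbf x$ be a transversal of $v\in I$, and $\mathbf y$ any block. If $\lambda(\mathbf x,\mathbf y)$, then $\lambda(v)$ is defined and $\mathbf y$ is a transversal of it. The same holds for the inverse of $\lambda$.*

**The sizes of the parts.** Let $u$ and $f$ be the small positive solution of
$$
f\,(1-f)^4(1-u)^{4(K-1)}=u,\qquad \tfrac12(1-f)(1-u)^{D+K-1}=u. \tag{1}
$$
For small $u$, the first equation determines an increasing function $f(u)\ge u$ with $f(u)\sim u$. For large $D$, the second equation then determines $u$. As $D\to\infty$, we have $u\to0$ and $Du\to\infty$.

Put $f_Q=1/2$ for sources, $f_Q=f$ for carriers, and $f_Q=u$ for all other parts. Then (1) says that every part $Q$ satisfies
$$
f_Q\prod_{P:\,P^-=Q}(1-f_P)=u. \tag{2}
$$
Let $\theta_Q=f_Q/(1-f_Q)$, and write $\theta=f/(1-f)$ and $\theta'=u/(1-u)$. Let $z_*=\ln(1+u)$ and $\mu=z_*(1+u)/u$.

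Define proportions by $p_{S_0}=p_{S_1}=p$ and $p_Q=\theta_Qp_{Q^-}$, where $p$ is determined by $\sum_Qp_Q=1/\mu$. A filler has proportion $p\theta'$. A non-carrier part at depth $h$ has proportion $p_h:=p\theta^h\theta'$.

Let $C_0$ be the number of merged pairs of tree colors, and $C_1=3(320C_0)^{C_0}$. These numbers do not depend on $D$. We fix $D\ge L$ so large that
$$
u<\frac1{2C_1},\qquad \theta<2\theta',\qquad 16K\theta<1,\qquad 2Dp\theta'>1-\frac1L. \tag{3}
$$
The last condition can be met because the parts other than fillers have total proportion at most $3p$, while $D\theta'\to\infty$ and $\mu\to1$.

The passage to graphs will count a merge structure with the multiplicity
$$
\omega_n(\sigma)=[z^n]\;g(z)\,(e^z-1)^{|\sigma|},
$$
where $g\neq0$ is a fixed entire function with nonnegative Taylor coefficients. Let $Z_n=\sum_j\sum_{\sigma\in\mathcal M_j}\omega_n(\sigma)$. For the rest of this subsection, a pair $(j,\sigma)$ with $\sigma\in\mathcal M_j$ has probability $\omega_n(\sigma)/Z_n$.

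**Proposition 4.3.** *For every such $g$,*
$$Z_n=z_*^{-n}e^{O(\sqrt n\log n)}.$$
*With probability $1-e^{-\Omega(n^{2/3})}$, all fillers, and all parts at depths $h$ with $\theta^h\ge n^{-1/6}$, satisfy*
$$|Q|=np_Q\,\bigl(1+O(n^{-1/12})\bigr).$$

Thus almost every model contains complete grids whose side is a positive power of $n$, although no axiom requires any element to exist.

**Reading the domain size.** The tilings have no direct access to $n$. However, the probe pair of a marked cell on level $h$ can be merged in about $np_h$ ways, and that of an unmarked cell in only one way. The number of models therefore evaluates $G_h^j$ at about $np_h$. We design $G_h^j$ as a product of trinomials, one for each input $t$, whose middle terms matter only when $n$ is close to $t^q$.

Replace $A$ and $B$ by $2^tA+1$ and $2^tB+1$. This makes both positive and changes $R_t$ by at most $2^{-t}$. Put
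$$w_{t,j}=\Bigl(\tbinom Lj A(t)^jB(t)^{L-j}\Bigr)^t,$$
and choose an integer $a_0\ge1$ such that $1\le w_{t,j}\le e^{t^{a_0}}$ for $t\ge2$. For integers $a_1$ and $q$, put
$$h(t)=a_1\lceil\log_2t\rceil,\qquad k_t=t^{a_0+2},\qquad \Delta_t=qk_t/t.$$
We require
$$q\ge100(a_0+2),\qquad \theta^{a_1}>2^{-q/100}. \tag{4}$$
Then $t^qp_{h(t)}\ge t^{0.9q}$ for large $t$.

**Lemma 4.4.** *There are an integer $a_1$ and a tile system without prescriptions, depending only on $A,B,L$, with the following property. For all $K,D,q$ satisfying (3) and (4), one can choose prescriptions and $h_0$ such that for all $h\ge h_0$ and all $j$,*
$$
G_h^j(s)=\prod_{t:\,h(t)=h}\bigl(Y_t^2+Y_t'\,w_{t,j}\,Y_t\,s^{k_t}+s^{2k_t}\bigr). \tag{5}
$$
*Here $Y_t$ and $Y'_t$ are powers of two, independent of $j$, that lie within a factor 2 of $(t^qp_{h(t)})^{k_t}$ and of $e^{0.7\Delta_t}$, respectively.*

The constants are thus chosen in the following order: $L$; the tiles and $a_1$; $K$; $D$; $q$; the prescriptions and $h_0$. We take $h_0$ large enough that only values $t\ge5$ occur in (5).

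**Theorem 4.5.** *With probability $1-e^{-\Omega(\tau)}$, the number $j/L$ lies within $3/L$ of $\mathcal R_n$, and every filler has at least $(1-1/L)\,n/(2D)$ elements.*

*Proof.* We may assume the size estimates of Proposition 4.3. Together with (3), they give the claim about fillers.

Call level $h$ *closed* if $h\ge h_0$ and $(h+1,0,0)\in I$. We condition on everything except $j$, the phases of the nodes in $I$, and the tiles and probe merges of the nodes on closed levels. This fixes the parts, the segment $I$ and $\omega_n(\sigma)$.

By (M2), the two parts of a data pair at a full node form an interval of their merge. They can therefore be re-merged without affecting any other pair of elements. Such a change affects neither (M1) nor (M2). For (M2), this is because both parts consist of children of the same blocks, so that the premises fail.

By Lemma 4.2, the remaining axioms restrict the unconditioned data in exactly the following ways.

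- All nodes of $I$ have phase $j$. No successor link joins a transversal of a node in $I$ to a block outside $I$.
- Each closed level carries a valid tiling of phase $j$. No other tile is compared with the phase of a node in $I$.
- A marked node $v$ has $s_v+1$ possible probe merges, where $s_v$ is the size of its first probe part. An unmarked node has one.

The conditional probability of $j$ is therefore proportional to the product, over the closed levels $h$, of
$$V_h^j=\sum_{\text{tilings of phase }j}\ \prod_{v\text{ marked}}(s_v+1).$$
There are $O(\log n)$ closed levels. By (5), $V_h^j=1$ unless $h=a_1\ell$ for an integer $\ell$, and in that case the product (5) ranges over $2^{\ell-1}<t\le2^\ell$.

First suppose $2^\ell>\tau^3$. Then $t\ge\tau^2$ for all these $t$, so $s_v+1\le n+1\le2t^{q/2}$. For large $n$ and $0\le s\le n+1$ we get
$$s^{k_t}/Y_t\le2(2t^{-0.4q})^{k_t}\le e^{-\Delta_t}.$$
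Each factor of (5) is then $Y_t^2(1+O(e^{-t}))$. Since $G_h^j(0)\le V_h^j\le G_h^j(n+1)$, the value $V_h^j$ is independent of $j$ up to a bounded factor.

Now suppose $h\ge h_0$ and $2^\ell\le\tau^3$. By (4), $\theta^h\ge n^{-0.03}$. Hence, for large $n$, the level is closed and $s_v+1=np_h(1+O(n^{-1/12}))$ for all its nodes. The degree of $G_h^j$ is at most $2\tau^{3(a_0+3)}\le2n^{0.04}$. It follows that $V_h^j=\Theta(G_h^j(np_h))$.

Put $\xi_t=(np_h)^{k_t}/Y_t$. This number is within a factor 2 of $e^{x_t}$, where
$$x_t=k_t\ln(n/t^q)=\Delta_t\cdot t\ln(\tau/t).$$
Divide the $t$-th factor of (5) by $Y_t^2(1+\xi_t^2)$, which does not depend on $j$. The result is $1+\gamma_tw_{t,j}$, where
$$\gamma_t=\frac{Y'_t}{\xi_t+1/\xi_t}=\Theta\bigl(e^{0.7\Delta_t-|x_t|}\bigr).$$
If $|t-\tau|\ge1$, then $|x_t|\ge0.9\Delta_t$, because $t\ge5$. Hence $\gamma_tw_{t,j}=O(e^{-t})$, and the product of all such factors is bounded. If $t$ is an integer nearest to $\tau$, then $|x_t|\le0.6\Delta_t$ and $\gamma_t\ge1$ for large $n$.

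Thus, up to a factor $n^{O(1)}$, the conditional probability of $j$ is proportional to
$$\Phi(j)=\prod_{t\in\{\lfloor\tau\rfloor,\lceil\tau\rceil\}}(1+\gamma_tw_{t,j}).$$
If $j\ge(L+1)R_t+1$, then
$$
\Bigl(\frac{w_{t,j}}{w_{t,j-1}}\Bigr)^{1/t}=\frac{(L+1-j)R_t}{j(1-R_t)}\le\frac{(L+1)R_t}{j}\le1-\frac1L .
$$
Suppose this holds for both values of $t$. Then neither factor of $\Phi(j)$ exceeds the corresponding factor of $\Phi(j-1)$. For the nearer value of $t$ we also have $\gamma_tw_{t,j}\ge1$. Therefore
$$\Phi(j)\le2(1-1/L)^{\tau-1}\,\Phi(j-1).$$
Such a phase has probability $e^{-\Omega(\tau)}$. Exchanging $A$ and $B$ shows the same if $j\le(L+1)R_t-2$ for both $t$.

For every other phase, $j/L$ is within $2/L$ of the interval spanned by the two ratios. The modification of $A$ and $B$ adds less than $1/L$ for large $n$. ∎

### 4.2 The Colored Case

A graph has no built-in orders, but neighborhoods can order its vertices up to twins. Call a vertex set a *chain* if the neighborhoods of its vertices are totally ordered by inclusion. Partitions into chains are studied, in a slightly different form, by Foldes and Hammer (1978).

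For each $c\in\mathcal C$ we add a companion color $c'$. The vertices colored $c$ or $c'$ form the *family* of $c$. For each phase $j$, fix a graph $\Gamma_j$ on the $2D$ fillers with $\lfloor\frac jL\binom{2D}2\rfloor$ edges. Let $\mathcal H_j$ be the class of colored graphs with the following properties.

- Each color class is a chain.
- The families of two fillers that are adjacent in $\Gamma_j$ are completely joined. Every other edge joins two merged colors, or a color and its companion.
- The vertices with colors in $\mathcal C$ satisfy the axioms of $\mathcal M_j$. Here, for a left $x$ and a right $y$ with merged colors, $x\prec y$ is read as "adjacent" and $y\prec x$ as "not adjacent".

These are universal, equality-free conditions. The companions make the following count exact.

**Proposition 4.6.** *To each graph in $\mathcal H_j$ one can assign a structure $\sigma\in\mathcal M_j$, such that the labelled graphs assigned to any given $\sigma\in\mathcal M_j$ have exponential generating function $e^{|\mathcal C|z}(e^z-1)^{|\sigma|}$. The family of $c$ has at least as many vertices as $\sigma$ has elements of color $c$.*

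*Proof.* The joins given by $\Gamma_j$ are determined by the colors, so we may ignore them. Group the vertices of each color $c\in\mathcal C$ by their neighborhoods in the colors of $\mathcal C$. Order the groups by decreasing neighborhood if $c$ is left, and by increasing neighborhood if $c$ is right. The groups form a merge structure $\sigma_0$ that is *reduced*: any two elements of one color are separated in some merge.

Every merge structure arises uniquely from a reduced one by replacing each element with a nonempty run of unseparated copies. This replacement does not affect local axioms.

The edges between $c$ and $c'$ refine the order on $c$ and interleave $c'$ with it. They are uniquely described by a possibly empty initial set of $c'$-vertices, followed by one sequence for each group of $c$. This sequence consists of nonempty vertex sets with the alternating colors $c,c',c,\dots$, and it can have any positive length. Conversely, all such descriptions give graphs whose color classes are chains.

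Let $\sigma$ be obtained from $\sigma_0$ by taking the lengths of these sequences as run lengths. A graph assigned to $\sigma$ then amounts to a nonempty vertex set for each element of $\sigma$, together with a possibly empty set for each $c\in\mathcal C$. ∎

### 4.3 The Uncolored Case

We will read the color of a vertex from its adjacencies to a bounded number of marker vertices. In a hereditary class the markers may be missing. We therefore use a code that tolerates some missing markers, and that is so large that missing many markers is too expensive.

Let $C=2|\mathcal C|$ and $C_2=C\,2^{C^2}$. At most $n!\,C_2^n$ graphs on $[n]$ can be partitioned into $C$ chains. Indeed, such a graph is determined by the partition, an order on each chain, and a merge for each pair of chains. Choose an integer $\rho\ge1$ with $2^\rho\ge2\cdot3^CC_2$.

Divide $M=C\ell$ coordinates into $C$ segments of length $\ell$, one for each color, including the companions. Let $\mathcal W_c\subseteq\{0,1\}^M$ consist of the words with more than $\ell/2+\rho$ ones in segment $c$, and fewer than $\ell/2-\rho$ ones in every other segment. All $\mathcal W_c$ have the same size $\kappa$. For large $\ell$ the following hold.

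- We have $\kappa\ge3^{-C}2^M$.
- Words from different sets $\mathcal W_c$ differ in more than $\rho$ coordinates.
- Deleting any one coordinate identifies two words of each $\mathcal W_c$.

A *presentation* of a graph $G$ consists of a phase $j$ and disjoint, possibly empty vertex sets $X_1,\dots,X_M$ with these properties.

1. Vertices in the same $X_i$ are twins. Vertices in different $X_i$ are adjacent.
2. The graph $G^\circ=G-\bigcup_iX_i$ can be partitioned into $C$ chains.
3. If at most $\rho$ of the $X_i$ are empty, then the adjacencies of each vertex of $G^\circ$ to the nonempty $X_i$ agree with a word in some $\mathcal W_c$. This $c$ is unique, and $G^\circ$ with the resulting coloring belongs to $\mathcal H_j$.

Let $\mathcal G$ be the class of graphs that have a presentation. It contains all edgeless graphs.

**Proposition 4.7.** *$\mathcal G$ is the class of $\mathcal F$-free graphs for a finite set $\mathcal F$ of twin-free graphs. The same holds if presentations are restricted to a nonempty subset of the phases.*

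*Proof of Theorem 4.1.* We count pairs consisting of a graph on $[n]$ and a presentation. Call a presentation *complete* if no $X_i$ is empty.

By Proposition 4.6, the complete presentations assigned to $(j,\sigma)$ have exponential generating function
$$(e^z-1)^M\,e^{|\mathcal C|\kappa z}\,(e^{\kappa z}-1)^{|\sigma|}.$$
Their number is therefore $n!\,\kappa^n\omega_n(\sigma)$, with $g(z)=(e^{z/\kappa}-1)^Me^{|\mathcal C|z}$. By Proposition 4.3, the total number of complete presentations is
$$n!\,(\kappa/z_*)^n\,e^{O(\sqrt n\log n)}. \tag{6}$$

Suppose that at least one and at most $\rho$ of the $X_i$ are empty. Then a vertex of a given color has at most $\kappa-1$ possible adjacency vectors. The same calculation, with a different $g$, bounds the number of these presentations by $n!\,((\kappa-1)/z_*)^ne^{O(\sqrt n\log n)}$.

The number of presentations with more than $\rho$ empty sets is at most
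$$(L+1)\sum_{k}\binom nkM^k\,(n-k)!\,(C_22^{M-\rho})^{n-k}=O\bigl(n!\,(\kappa/2)^n\bigr).$$
Since $z_*<1$, both bounds are exponentially smaller than (6).

Call a presentation *good* if it is complete and its pair $(j,\sigma)$ satisfies the conclusion of Theorem 4.5. All but a fraction $e^{-\Omega(\tau)}$ of the presentations are good.

In a complete presentation, each $X_i$ is an entire twin class. This is because a vertex of $G^\circ$ is non-adjacent to at least two of the sets $X_1,\dots,X_M$, whereas a vertex of $X_i$ is adjacent to all of them except $X_i$. A graph therefore has at most $(L+1)n^M$ complete presentations. Consequently, the fraction of graphs in $\mathcal G$ that have no good presentation is $n^{O(1)}e^{-\Omega(\tau)}=e^{-\Omega(\tau)}$.

In a good presentation, two different filler families span at least $((1-1/L)n/(2D))^2$ vertex pairs. These pairs are all edges or all non-edges, according to $\Gamma_j$. The edge density is therefore at least
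$$\Bigl(\frac jL\binom{2D}2-1\Bigr)\frac{(1-1/L)^2}{2D^2}\ \ge\ \frac jL-\frac3L.$$
In the same way, the density of non-edges is at least $1-j/L-3/L$. So the edge density is within $3/L$ of $j/L$, and hence within $6/L\le\epsilon$ of $\mathcal R_n$. Proposition 4.7 provides $\mathcal F$. ∎

### 4.4 Consequences for Inference

**Theorem 4.8.** *Let $KB$ be any knowledge base, and let $\chi,\eta$ be sentences such that $P_{KB,t}(\chi\mid\eta)$ is defined for all $t$. For every $\epsilon>0$ there are a graph knowledge base $KB'$ and an integer $q$ such that, for all large $t$,*
$$\bigl|P_{KB',\,t^q}(E(1,2))-P_{KB,t}(\chi\mid\eta)\bigr|\le\epsilon .$$

*Proof.* Apply Theorem 4.1, with $\epsilon/2$, to the ratio of Example 3.2. For $n=t^q$ the interval $\mathcal R_n$ is the single point $R_t$. ∎

Hence polynomial-time approximation to every fixed accuracy is possible for all knowledge bases if and only if it is possible for the edge probabilities of graph knowledge bases. For relational signatures, the question of which signatures guarantee lifted inference has the following answer.

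**Theorem 4.9.** *Let $S$ be a finite relational signature.*

1. *If all symbols of $S$ have arity at most 1, exact inference is polynomial in the domain size for every knowledge base, query and evidence over $S$.*
2. *Suppose $S$ has a symbol of arity at least 2, and NETIME $\ne$ ETIME. For every $\epsilon<1/2$ there is a knowledge base over $S$ in 0-RFOL$^{\neq}$, with all weights 0, for which the probability of a fixed ground atom cannot be $\epsilon$-approximated in time polynomial in the domain size.*

*Proof.* The first statement is well known. An interpretation is determined up to isomorphism by its nullary symbols, the number of elements of each unary type, and the types of any elements named in the query or evidence. There are polynomially many such descriptions. Each is evaluated on one representative and counted by a multinomial coefficient.

For the second statement, first let $S=\{E\}$. By Theorem 3.3 there is a sentence whose spectrum is not in ETIME. Apply Theorem 4.1 to the ratio of Example 3.4, with an error smaller than $1/2-\epsilon$. For large $t$, an $\epsilon$-approximation of the edge probability at $n=t^q$ exceeds $1/2$ exactly when $t$ is in the spectrum.

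In general, take $T\in S$ of arity at least 2, and read $E(x,y)$ as $T(x,y,\dots,y)$. Add hard constraints stating that $T$ depends only on its first two arguments, and that all other relations are empty. ∎

## 5 Approximate Counting, Convergence, and Negation

The construction also gives a lower bound for approximate counting. Take the ratio of Example 3.4 for a spectrum outside ETIME. Let $\mathcal G^+$ and $\mathcal G^-$ be the classes of graphs that have a presentation of phase above and below $L/2$, respectively. By Proposition 4.7, both are defined by finitely many forbidden induced subgraphs.

The proof of Theorem 4.1 shows that at $n=t^q$ one of the two classes outnumbers the other by a factor $e^{\Omega(t)}$. The larger one is $\mathcal G^+$ exactly when $t$ is in the spectrum. Thus, if NETIME $\ne$ ETIME, there are a finitely defined hereditary class and a $c>0$ such that the number of its members on $[n]$ cannot be approximated within a factor $e^{n^c}$ in time polynomial in $n$.

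Jaeger (2015) observed that query probabilities can oscillate when quantifiers are allowed. The asymptotics of quantifier-free models have since been studied by Koponen (2025). Theorem 4.1 shows that oscillation needs none of the usual resources. For $R_t=\lfloor\log_2t\rfloor\bmod2$, the typical edge density is alternately below $\epsilon$ and above $1-\epsilon$ on ever longer intervals of domain sizes. It converges along no arithmetic progression. This is compatible with the convergence theorem of Hatami et al. (2018), because our classes have only $n!\,2^{O(n)}$ members on $[n]$, so that all their graph limits have entropy zero.

The eventual behavior also cannot be determined from the forbidden graphs. The set $\mathcal F$ can be computed from a rational $\epsilon$ and clocked machines for $A$ and $B$. The constants are specified by explicit inequalities and time bounds. Axiom (M1) can be computed because the tree, with its order, kinds and links, is an automatic structure, and so has a decidable first-order theory (Khoussainov and Nerode 1995).

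Now let $R_t=1$ if a given Turing machine halts within $t$ steps, and $R_t=0$ otherwise. It follows that no algorithm can distinguish the finite sets $\mathcal F$ whose expected edge density is eventually below $0.01$ from those for which it is eventually above $0.99$.

One resource that graph knowledge bases retain is negation, and it is needed. Suppose that there is at least one constraint besides the two graph axioms, and that all such constraints are conjunctions of atoms $E(x,y)$ with distinct variables $x,y$. They forbid homomorphisms from finitely many graphs. If $r+1$ is the least chromatic number among these, the class contains all $r$-partite graphs and no graph containing $K_{r+1}$. Almost all $K_{r+1}$-free graphs are $r$-partite (Kolaitis et al. 1987). The edge probability therefore converges to $(1-1/r)/2$, and can be approximated to any fixed accuracy in constant time.

## 6 Conclusion

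Approximate lifted inference for arbitrary weighted first-order models reduces to a single edge probability in a uniformly random graph with finitely many forbidden induced subgraphs. Unless NETIME = ETIME, tractable classes beyond the monadic ones therefore cannot be obtained merely by restricting the relational signature and excluding weights, quantifiers and equality. The structure of the formulas must be restricted as well, as it is in the two-variable fragment.

Our forbidden graphs are very large, and we do not know the least size at which hardness appears. We also do not know whether Theorem 4.1 has an analogue for classes that are closed under the deletion of edges.

## Appendix A: Proofs

**Proof of Lemma 4.2.** Each use of (M1) below involves fewer than $100K$ elements. The basic observation is the following.

(∗) *Let $v$ be a reached non-root node, and consider a placement of a set containing the chosen transversal $\mathbf p$ of $v^-$. Let $v^*$ be the child of $\nu(\mathbf p)$ that has the kind of $v$. Then an element of the set belongs to a part of $v$ if and only if it is placed on $v^*$.*

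For the root, the same holds with $v^*$ the root. Observation (∗) is immediate from the definition of parts, provided that $\mathbf p$ is a block. In turn, it shows that transversals of $v$ are blocks. Both facts therefore follow by induction on the depth.

*Statement 1.* Two transversals of $v$ are placed on the same node, so they have the same children. A block that meets a part of $v$ is placed on $v^*$, so it is a transversal of $v$. A block with a child in a part of $v$ is placed on $\nu(\mathbf p)$, so it is a transversal of $v^-$, by (∗) applied to $v^-$.

If parts of $v$ and $w$ intersect, then $v$ and $w$ have the same kind. Either both are the root, or their parents share a transversal. By induction, $v=w$. Finally, the children of a block within one color lie between two thresholds, and so form an interval.

*Statement 2.* Let $y$ lie between $x,x'\in Q$. If $y$ has the color of $Q$, then $y\in Q$. If $y$ has a source color, then $y\in Q^-$. If the merge belongs to a data pair, then $y$ is in a part of $v$. This is trivial for the root, and follows from (M2) otherwise.

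In the remaining cases, place $x,x',y$ together with transversals of $v$, of its parent and of its grandparent, as far as these exist. Both $x$ and $x'$ are placed on $v^*$. Hence only the unconstrained case of rule 2 can separate them. There are two possibilities. Either $y$ has index 0 or 1 and is placed on the parent of $v^*$, in which case $y\in Q^-$. Or $Q$ is a carrier and $y$ is placed on a child of $v^*$. In that case, if $v$ is full, $y$ belongs to a part hosted by $Q$.

*Statement 3.* Links between non-root nodes $v,w$ are determined by their last binary digits and by the relation between their parents. Writing the digit of $v$ first, the rules are as follows.

- *right*: the $b$-digits agree, and either the parents are equal and the $a$-digits are $0,1$, or the parents are linked by *right* and the $a$-digits are $1,0$.
- *side*: the $b$-digits agree, the $a$-digits are $1,0$, and the parents are linked by *side*.
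- *up* and *cap*: the same, with the roles of $a$ and $b$ exchanged.
- *wrap*: the $a$-digits are $1,0$, and either the parents are linked by *side* and the $b$-digits are $0,1$, or they are linked by *wrap* and the $b$-digits are $1,0$.
- *jump*: both pairs of digits are $1,0$, and the parents are linked by *jump*.

The only links involving the root are *side* and *cap* from the root to itself, and *jump* to its first child. For these, both claims follow directly from (∗).

The first claim now follows by induction on the depth. Place transversals of the two nodes and of their parents, and apply the rules above.

For the converse, let $v\in I$ be a non-root node. Every node linked to or from $v^-$ is at most $v$ in the node order, and is therefore full. Place transversals of these at most twelve nodes, together with $\mathbf x$, $\mathbf y$ and a transversal $\mathbf p$ of $v^-$. By the first claim, the placement preserves all links at $v^-$.

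At every node, exactly one of *right* and *side* is defined, and exactly one of *up* and *cap*. The same holds for their inverses. Hence $\nu(\mathbf p)$ lies on the same borders of its level as $v^-$ does. It is also the root exactly when $v^-$ is. It follows that the same links and inverse links are defined at $\nu(\mathbf p)$ as at $v^-$.

Suppose $\lambda(\mathbf x,\mathbf y)$. By the rules above, the parent of $\nu(\mathbf y)$ is equal or linked to $\nu(\mathbf p)$. It is therefore the place of the transversal of the corresponding node $w'$, which is equal or linked in the same way to $v^-$. By (∗), $\mathbf y$ is a transversal of the child $w$ of $w'$ that has its kind. The same rule gives $\lambda(v)=w$. Inverse links are treated identically. ∎

**Proof of Proposition 4.3.** Let $\zeta_0,\zeta_1,\dots$ be independent random variables, where $\zeta_0$ has probability generating function $g(z_*x)/g(z_*)$, and the others have probability generating function $(e^{z_*x}-1)/u$. The latter have mean $\mu$. For $|\sigma|=N$,
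$$\omega_n(\sigma)=g(z_*)\,z_*^{-n}\,u^N\,\pi_n(N),\qquad \pi_n(N)=\Pr(\zeta_0+\dots+\zeta_N=n).$$
We have $\pi_n(N)=0$ for $N>n$. By Chernoff's bound, $\pi_n(N)\le e^{-\Omega(n^{2/3})}$ if $|n-\mu N|>n^{5/6}$. By the local central limit theorem, $\pi_n(N)=\Omega(n^{-1/2})$ if $n-\mu N=O(\sqrt n)$.

Let $H=\lfloor\frac12\log_4n\rfloor$. There are $O(\sqrt n)$ nodes of depth at most $H$. For a part $Q$ that is not a source, and for the pair of sources, put
$$
b_Q=\binom{|Q|+|Q^-|}{|Q|}f_Q^{|Q|}(1-f_Q)^{|Q^-|},\qquad b_S=\binom{|S_0|+|S_1|}{|S_0|}2^{-|S_0|-|S_1|}.
$$

*Lower bound on $Z_n$.* Give each part $\lfloor np_Q\rfloor$ elements, and order each tree color by nodes. By (3), all parts at depths greater than $H$ are empty, and $N=n/\mu-O(\sqrt n)$.

Define the merges by rules 1–3. This is possible because the maps in these rules are nondecreasing on each kind. Merge the data pairs according to the node order. Within a node, let them encode phase 0, the tile from a fixed valid tiling of phase 0 of its level, and the probe order of (M4). On levels below $h_0$ any tiles may be used. All axioms of $\mathcal M_0$ then hold.

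The merge of the two sources, and the merge of each part with its host, remain arbitrary. By (2), the number of resulting structures multiplied by $u^N$ equals $b_S\prod_Qb_Q$. All but $O(\sqrt n)$ factors are 1. Each of the others is a binomial probability at distance at most 1 from the mean, and is therefore $\Omega(n^{-1/2})$. Hence
$$Z_n\ge z_*^{-n}e^{-O(\sqrt n\log n)}. \tag{7}$$

*Counting arbitrary models.* Consider a model with $N\le n$ elements. Let $U$ be its set of reached nodes of depth at most $H$. A node of $U$ is *outer* if it is not full or has depth $H$. The *core* consists of the sources, the fillers and the parts of the nodes in $U$. All other elements are *stray*. Let $J$ be the number of stray elements, and $m$ the total size of the carriers of outer nodes.

Fix $j$, $U$, the sizes of the core parts, and the number of stray elements of each color. There are $e^{O(\sqrt n\log n)}$ possibilities for these parameters.

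By Lemma 4.2(2), two core parts can be interleaved only if they are the two sources, a part and its host, or a data pair at one node. By (M3), a data pair at one node has at most $n+1$ possible merges. For all other pairs of parts, the order is determined by the order of their first elements. Thus, once the merges of the sources and of the parts with their hosts are given, the core has $e^{O(\sqrt n\log n)}$ possibilities.

We next insert the stray elements into one merge of tree colors. By Lemma 4.2(2), a stray element can lie between two elements of a core part only if that part is a carrier of an outer node. An available gap is therefore the initial gap, or follows the last element of a part, or follows an element of such a carrier. This gives at most $m+2|U|+1$ gaps, and at most $2^J\binom{m+2|U|+J}{J}$ possibilities.

Apply the inequality $\binom{x+J}J\le(1+\eta)^{x+J}\eta^{-J}$ with $\eta=1/(160C_0)$. For all $C_0$ merges together, the number of possibilities is at most $e^{m/160+|U|}C_1^J$.

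By (2) and (3), the total multiplicity of the models with the fixed parameters is now at most
$$z_*^{-n}\,e^{O(\sqrt n\log n)}\;2^{-J}\,\pi_n(N)\;e^{m/160}\;b_S\prod_{Q}b_Q, \tag{8}$$
where $Q$ ranges over the core parts other than the sources. In applying (2), we have dropped the factors $1-f_P<1$ for parts $P$ outside the core.

*Defects cost more than they gain.* The factor $e^{m/160}$ accounts for the freedom that a model gains below its defective nodes. We show that it is outweighed by the binomial factors.

For integers $a,b\ge0$ and $0<\varphi<1$,
$$\binom{a+b}a\varphi^a(1-\varphi)^b\le\exp\Bigl(-\bigl(\sqrt{a(1-\varphi)}-\sqrt{b\varphi}\bigr)^2\Bigr). \tag{9}$$
To see this for $a+b>0$, put $x=a/(a+b)$. The left side is at most $(\varphi/x)^a((1-\varphi)/(1-x))^b$. By the weighted inequality of arithmetic and geometric means, this is at most $(\sqrt{x\varphi}+\sqrt{(1-x)(1-\varphi)})^{2(a+b)}$. The square of the bracket equals $1-(\sqrt{x(1-\varphi)}-\sqrt{(1-x)\varphi})^2$, which gives (9).

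Put $y_Q=\sqrt{|Q|}$ on the core, and
$$\Psi=(y_{S_0}-y_{S_1})^2+\sum_Q\bigl(y_Q-\sqrt{\theta_Q}\,y_{Q^-}\bigr)^2,$$
with $Q$ as in (8). By (9), $b_S\prod_Qb_Q\le e^{-\Psi/2}$.

Define $\bar y$ on all parts by $\bar y_{S_0}=\bar y_{S_1}=y_{S_0}$ and $\bar y_Q=\sqrt{\theta_Q}\,\bar y_{Q^-}$. Let $d=y-\bar y$, restricted to the core parts other than fillers. Then $d=Td+r$, where $(Td)_Q=\sqrt{\theta_Q}\,d_{Q^-}$, the vector $Td$ vanishes on the sources, and $\|r\|^2\le\Psi$ in the Euclidean norm. A part hosts at most $4K$ parts other than fillers. So $\|T\|^2\le4K\theta\le1/4$, and therefore
$$\|d\|^2\le4\Psi.$$

A node of $U$ that is not full has an empty part $Q_0$. The values of $\bar y$ are symmetric between left and right, and $\theta\le2\theta'$. Hence each of the two carriers $Q$ of this node satisfies $\bar y_Q^2\le2\bar y_{Q_0}^2=2d_{Q_0}^2$. For the carriers at depth $H$, the sum of the $\bar y_Q^2$ is at most $2n(4\theta)^H=O(\sqrt n)$. Summing over the carriers of all outer nodes gives
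$$\sum\bar y_Q^2\le4\|d\|^2+O(\sqrt n). \tag{10}$$
Since $y_Q^2\le2d_Q^2+2\bar y_Q^2$, we obtain
$$m\le10\|d\|^2+O(\sqrt n)\le40\Psi+O(\sqrt n).$$
Thus (8) is at most
$$z_*^{-n}\,e^{O(\sqrt n\log n)}\;2^{-J}\,\pi_n(N)\,e^{-\Psi/4}.$$
Summing over the parameters proves the upper bound on $Z_n$. Comparison with (7) shows that, with probability $1-e^{-\Omega(n^{2/3})}$,
$$\Psi\le n^{2/3},\qquad J\le n^{2/3},\qquad|n-\mu N|\le n^{5/6}.$$

*The sizes of the parts.* Assume these three inequalities, and extend $y$ by zero outside the core. The fillers contribute $O(\Psi)$ to $\|y-\bar y\|^2$. Every part outside the core descends, through hosts, from a carrier of an outer node. Since $4K\theta\le1/4$, these parts contribute at most the sum in (10). Hence $\|y-\bar y\|=O(n^{1/3})$.

We also have $\|y\|=\sqrt{N-J}=\sqrt{n/\mu}+O(n^{1/3})$. The vector $\bar y$ is a nonnegative multiple of $(\sqrt{np_Q})_Q$, whose norm is $\sqrt{n/\mu}$. It follows that
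$$y_Q=\sqrt{np_Q}+O(n^{1/3})$$
uniformly in $Q$. For the parts named in the proposition, $\sqrt{np_Q}=\Omega(n^{5/12})$. For large $n$ these parts therefore belong to the core, and their sizes have relative error $O(n^{-1/12})$. ∎

**Proof of Lemma 4.4.** Consider a nondeterministic one-tape machine that is given a word encoding $(a_1,K,D,q)$, the number $h$ in unary, and $j$. For each $t$ with $h(t)=h$, it computes the exponents of $Y_t$ and $Y'_t$, and then takes one of three branches.

1. It makes $2\log_2Y_t$ free binary choices.
2. It makes $\log_2(Y_tY'_t)$ free binary choices, runs a machine with $w_{t,j}$ accepting runs, and rejects if that machine rejects. It then enters a special marking state $k_t$ times.
3. It enters the marking state $2k_t$ times.

After the last $t$, it accepts. Counting its accepting runs by the number of marking steps gives the polynomial (5).

To compute the exponents, it suffices to approximate the solution of (1), and from it $p$, to $O(\log t)$ bits. The parameters $a_1,K,D,q$ affect the work for each $t$ only by constant factors. The running time is therefore $O(2^{bh/a_1})$, where the integer $b$ depends only on $A,B,L$. Put $a_1=2b$. Then for large $h$ the computation fits into a square of side $2^h$.

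We use the standard encoding of computations by tilings, with one row per configuration. The head cell records the chosen transition, and an accepting configuration is repeated up to the top row. Tilings then correspond bijectively to accepting runs. A tile is marked if it contains the head in the marking state. The phase of the tiles supplies $j$, and the prescriptions write the parameter word into the bottom row.

Two deterministic layers supply $h$. The first is a binary counter that is 0 in the bottom row and increases by one in each row, with its least significant bit on the left. Its top row therefore reads $1^h0\cdots0$. The second layer is constant along columns and agrees with the counter in the top row. The machine uses it as a read-only track.

Only the prescriptions and $h_0$ depend on $K,D,q$. ∎

**Proof of Proposition 4.7.** A presentation restricts to a presentation of any induced subgraph. It also extends when a twin of a vertex is added. Hence $\mathcal G$ is hereditary, and its minimal non-members are twin-free. It remains to bound their size.

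Let $\mathcal G_0$ be the class of graphs with a presentation in which every $X_i$ has at most one vertex. We first show that every $G\notin\mathcal G_0$ has an induced subgraph of bounded size outside $\mathcal G_0$. This is an instance of the standard bounded search tree argument.

A *marking* is a choice of disjoint sets $X_1,\dots,X_M$ of size at most one. For a fixed marking and phase, the conditions on a presentation are universal sentences of bounded length. For the partition into chains this follows from Dilworth's (1950) theorem: the partition exists if and only if no $C+1$ vertices have pairwise incomparable neighborhoods. Each marking of $G$ therefore has a *witness*, a bounded set of vertices, containing the marked ones, on which it fails for all phases.

Put $U_0=\emptyset$. Obtain $U_{k+1}$ from $U_k$ by adding a witness for every marking contained in $U_k$. Then $U_{M+1}$ has bounded size.

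Suppose $G[U_{M+1}]$ had a valid marking. At most $M$ vertices are marked, so for some $k\le M$ the set $U_{k+1}\setminus U_k$ contains no marked vertex. The restriction of the marking to $G[U_{k+1}]$ is then valid and contained in $U_k$. But $U_{k+1}$ contains a witness for it, a contradiction. So $G[U_{M+1}]\notin\mathcal G_0$.

Now let $G\notin\mathcal G$. Keeping one vertex from each twin class gives a graph outside $\mathcal G$, and hence outside $\mathcal G_0$. Let $F$ be an induced subgraph of it, of bounded size, with $F\notin\mathcal G_0$. For each pair of vertices of $F$, add a vertex of $G$ that is adjacent to exactly one of them. Call the resulting induced subgraph $F^+$.

In a presentation of $F^+$, each $X_i$ would contain at most one vertex of $F$. Restricting it would show that $F\in\mathcal G_0$. Hence $F^+\notin\mathcal G$, and $F^+$ has bounded size. The argument is the same for any subset of the phases. ∎
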